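# A Quadratic Smoothness Threshold for Robust Local Search with Diminishing Step Sizes

Claude

*Autonomous unpublished manuscript*

The robust local search of Bertsimas, Nohadani and Teo minimizes the worst cost over a ball of implementation errors. For a convex cost, it converges under all positive step sizes that tend to zero and have infinite sum. We determine, up to a constant factor, how much smoothness can replace convexity under this step rule when the worst errors are computed exactly. In every dimension $n\ge 24$, we construct a cost with $\lfloor (n-4)^2/16\rfloor-1$ continuous derivatives and a bounded run, with suitably chosen step sizes, that fails. Its worst case cost oscillates forever, and it has limit points that are not robust local minima. With $n^2-n+1$ derivatives, neither failure occurs in any bounded run. The example also has a connected set of robust local minima whose worst case costs fill an interval. Hence the quadratic smoothness assumption in the Morse–Sard theorem for maxima of smooth families has the right order.

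*Subject classifications:* Robust optimization; Nonconvex optimization; Implementation errors; Convergence; Morse–Sard theorem

## 1. Introduction

A design is rarely built exactly as specified. To protect against this, Bertsimas, Nohadani and Teo (2007) minimize the largest cost in a ball around the design. Their local search repeatedly steps away from the worst points of that ball. Their Theorem 2 establishes convergence for convex, continuously differentiable costs whenever the step sizes tend to zero and have infinite sum.

The method, however, is intended for nonconvex costs such as those produced by PDE solvers and metamodels. These costs are often very smooth. It is therefore natural to ask whether smoothness can take the place of convexity, at least for convergence to robust local minima, and how much is needed.

Convergence proofs under this step rule typically require that the values at stationary points contain no interval (see Benaïm et al. 2005). For a function on $\mathbb R^n$, $n$ continuous derivatives guarantee this (Morse 1939), and $n-1$ do not (Whitney 1935). The worst case cost is not smooth, but it is a maximum of smooth functions. For a maximum of $C^k$ functions on $\mathbb R^N$ over a compact $\ell$-dimensional manifold, Barbet et al. (2016), improving on Rifford (2004), show that the stationary values have measure zero if $k\ge N+\ell(N+1)$. For implementation errors, this amounts to about $n^2$ derivatives. We know of no earlier example showing that more than linearly many are necessary.

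Failures of subgradient methods have been constructed for Lipschitz functions (see Daniilidis and Drusvyatskiy 2020). The closest work is Ríos-Zertuche (2022), whose examples include oscillating values and nonstationary limit points for a path-differentiable function without the Sard property. These examples do not address maxima of highly smooth functions.

In this paper, we show that the order $n^2$ is necessary, both for the Sard property and for convergence of the unmodified robust local search. For instance, the scattering problem of Bertsimas et al. has $n=100$ variables. In this dimension, 575 continuous derivatives do not guarantee convergence, while 9901 do.

Three classical ideas enter the construction. Filling an interval with stationary values one digit at a time follows Whitney (1935) and the infinite-dimensional example of Kupka (1965). Smooth functions built on nested cubes also go back to Whitney. Assigning successive scales cyclically to different coordinates is a device of Assouad (1983). The new point is that many worst errors, active at the same time, can store different digits while sharing the same coordinates.

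**Structure of the paper:** Section 2 defines the problem and states the results. Section 3 shows that maxima of smooth families can be realized as worst case costs. Section 4 constructs the example, and Section 5 follows the algorithm on it. Section 6 concludes. The remaining proofs are in the appendices.

## 2. The Robust Optimization Problem and the Main Results

### 2.1. Problem Definition

Let $f:\mathbb R^n\to\mathbb R$ be a continuously differentiable nominal cost, and let $\Gamma>0$. The *worst case cost* is
$$g(x)=\max_{\|\Delta\|_2\le\Gamma}f(x+\Delta).$$
The maximizers form the set $\mathcal U^*(x)$ of *worst errors*. At a worst error, $\nabla f(x+\Delta)$ is a nonnegative multiple of $\Delta$, and it vanishes if $\|\Delta\|<\Gamma$. Put
$$\partial g(x)=\operatorname{conv}\{\nabla f(x+\Delta):\Delta\in\mathcal U^*(x)\}.$$
By Danskin (1966), the directional derivative is $g'(x;d)=\max_{p\in\partial g(x)}p\cdot d$.

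Following Bertsimas et al., $x$ is a *robust local minimum* if no direction has $g'(x;d)<0$. Equivalently, $0\in\partial g(x)$. This is a first-order notion, so it includes saddle points of $g$. The robust local minima form a closed set.

### 2.2. The Local Search Algorithm

The following is Algorithm 1 of Bertsimas et al., with their second-order cone program solved in closed form. It has a fixed tolerance $\epsilon>0$.

**Algorithm 1.**

*Step 0.* Choose $x^1$ and set $\nu=1$.

*Step 1.* Find $\mathcal U^*(x^\nu)$, and let $v$ be the point of least norm in its convex hull.

*Step 2.* If $\|v\|<\epsilon$, stop. Otherwise set $x^{\nu+1}=x^\nu-t^\nu v/\|v\|$, increase $\nu$, and return to Step 1.

The step rule of their convergence theorem is
$$t^\nu>0,\qquad t^\nu\to0,\qquad \sum_\nu t^\nu=\infty. \tag{1}$$

### 2.3. The Smoothness Threshold

Our main result is the following example.

**Theorem 1.** *Let $n\ge24$, let $k$ be an integer with $2\le k\le (n-4)^2/16-1$, and let $\Gamma=1$. There is a bounded $f\in C^k(\mathbb R^n)$ with the following properties.*

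*(a) There is a compact connected set of robust local minima on which $g$ takes every value in $[0,1]$.*

*(b) There are a starting point and step sizes satisfying (1) such that, for every sufficiently small $\epsilon$, Algorithm 1 never stops, its iterates are bounded, and*
$$\liminf_\nu g(x^\nu)=0,\qquad \limsup_\nu g(x^\nu)=1.$$
*Moreover, some limit point of the iterates is not a robust local minimum.*

The proof occupies Sections 3–5. It rests on three ideas.

(i) The base-4 digits of the worst case cost are distributed cyclically among $m$ registers. A register holds only every $m$-th digit. This lets us describe it by about $\ell$ parameters with about $m\ell/2$ derivatives.

(ii) A sum of $m$ registers would need about $m\ell$ parameters. A maximum needs only $\ell$, and $m-1$ balancing variables turn the maximum into the sum. The total dimension is about $2m+\ell$.

(iii) A carry between digits can be performed along a path of stationary points. The algorithm can therefore count upward by arbitrarily small increments, slide back down, and start again.

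The order of Theorem 1 cannot be improved.

**Theorem 2.** *Let $n\ge2$ and $f\in C^k(\mathbb R^n)$ with $k\ge n^2-n+1$.*

*(a) The values of $g$ at robust local minima form a set of measure zero.*

*(b) In every bounded, nonterminating run of Algorithm 1 satisfying (1), $g(x^\nu)$ converges and every limit point is a robust local minimum.*

Part (a) is the theorem of Barbet et al. in this setting, up to lower-order terms. Part (b) uses the Moreau envelope as in Davis and Drusvyatskiy (2019). Appendix C gives a direct proof of both parts.

## 3. From Smooth Families to Worst Case Costs

**Definition 1.** An *$(\ell,k)$-family* on $\mathbb R^N$ is a finite list of functions $\phi_i\in C^k(\mathbb R^N\times\mathbb R^\ell)$. Its *members* are the functions $\phi_i(\cdot,\theta)$ with $\theta\in[0,1]^\ell$. Its *envelope* $h$ is their pointwise maximum. We write $D(u)$ for the convex hull of the gradients at $u$ of the members attaining $h(u)$, and $p(u)$ for the point of least norm in $D(u)$.

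**Proposition 1.** *Take an $(\ell,k)$-family with $\ell\ge1$ and $k\ge2$, and a compact set $B\subset\mathbb R^N$. There are a bounded $f\in C^k(\mathbb R^N\times\mathbb R^{\ell+1})$ and $R>0$ such that, with $\Gamma=1$ and for all $u\in B$:*

*(a) $g(u,0)=h(u)$;*

*(b) $(u,0)$ is a robust local minimum if and only if $0\in D(u)$;*

*(c) the point of least norm in $\operatorname{conv}\mathcal U^*(u,0)$ is $(p(u)/R,0)$.*

The proof is in Appendix A. By (c), if $\|p(u)\|\ge R\epsilon$, the update
$$u\leftarrow u-\alpha\,p(u) \tag{2}$$
is exactly a step of Algorithm 1 with step size $\alpha\|p(u)\|$. It thus suffices to construct a family on which (2) fails.

## 4. Construction of the Example

Throughout Sections 4 and 5, fix integers with
$$m\ge5,\qquad k\ge 2,\qquad 2k<m(\ell-1), \tag{3}$$
and put $\mu=2^{-m}$.

### 4.1. A Planar Template

We work in the $(q,z)$-plane. Let $Q=[0,5]\times[-1,5]$, and let $R_a=[a,a+\frac14]\times[-\frac12,2]$ for $a=0,\dots,4$. Define five polygonal paths:
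$$\begin{aligned}
\gamma_a&:\ (a,1)\to(a+\tfrac12,1)\to(a+\tfrac12,2)\to(a+1,2),\qquad a=0,1,2,3,\\
\gamma_4&:\ (4,2)\to(\tfrac92,2)\to(\tfrac92,4)\to(0,4).
\end{aligned}$$
Each is parametrized by $s\in[0,3]$, affinely and with unit time on each edge. The first four raise a digit by one. The last resets the digit 4 to 0.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes outside $(\frac23,\frac73)$, equals 1 near $[1,2]$, and is nondecreasing on $[0,1]$. Put $\sigma(s)=\min\{1,\max\{0,s-1\}\}$.

**Proposition 2.** *There is a $C^\infty$ function $\Phi$, supported in $Q$, that equals $a$ on each $R_a$, equals $\omega(q)$ near $[0,1]\times\{0\}$, and satisfies*
$$\begin{aligned}
\Phi(\gamma_a(s))&=a+\sigma(s),&\nabla\Phi(\gamma_a(s))&=(0,\omega(s)),\qquad a\le3,\\
\Phi(\gamma_4(s))&=4-4\sigma(s),&\nabla\Phi(\gamma_4(s))&=(0,-2\omega(s)).
\end{aligned}\tag{4}$$

*Proof.* Near the rectangles and near $[0,1]\times\{0\}$, use the stated values. Near a horizontal edge, regard the parameter $s$ as an affine function of $q$. Near the three edges of $\gamma_a$, $a\le3$, use respectively
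$$a+\omega(s)(z-1),\qquad a+z-1,\qquad a+1+\omega(s)(z-2).$$
Near those of $\gamma_4$, use
$$4-2\omega(s)(z-2),\qquad 8-2z,\qquad -2\omega(s)(z-4).$$
The formulas agree near the corners, where $\omega(s)=1$, and near the points where a path meets a rectangle, where $\omega(s)=0$. The function $\omega(q)$ agrees with the constants where its segment meets $R_0$ and $R_1$. There are no other intersections, so we have a smooth function on a small neighborhood of all the pieces. It vanishes for $q\le0$. Multiplying by a cutoff completes the proof. □

### 4.2. A Single Register

We now place small copies of the template inside $R_0,\dots,R_3$, and repeat. For a word $w=w_1\cdots w_t$ over $\{0,1,2,3\}$, including the empty word, put
$$r_w=\mu^t,\qquad q_w=\sum_{j=1}^t w_j\mu^{j-1},\qquad v_w=\sum_{j=1}^t w_j\mu^{2(j-1)},\qquad A_w\zeta=(q_w,0)+r_w\zeta.$$
Define
$$\Psi=\sum_w r_w^2\,\Phi\circ A_w^{-1}.$$
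Let $\Sigma$ be the union of the five paths and the five segments $\{a\}\times[0,2]$. Let $T$ be the union of the line $q=0$ and all the sets $A_w\Sigma$.

**Proposition 3.** *(a) $\Psi$ has a Lipschitz gradient. Both $\Psi$ and $\nabla\Psi$ vanish on the line $q=0$. For $\zeta\in\Sigma$,*
$$\Psi(A_w\zeta)=v_w+r_w^2\Phi(\zeta),\qquad \nabla\Psi(A_w\zeta)=r_w\nabla\Phi(\zeta). \tag{5}$$
*(b) Under (3), there is an $(\ell,k)$-family on $\mathbb R^2$ whose envelope is at most $\Psi$ everywhere and equals $\Psi$ on $T$.*

The proof is in Appendix B. Part (b) is where the product $m\ell$ enters.

### 4.3. The Counter

For $q=(q_0,\dots,q_m)$, define
$$G_0=\Phi(q_0,z),\qquad G_i=4^{-i}\Psi(2^iq_i,2^iz)\quad(1\le i\le m),\qquad G=\sum_{i=0}^mG_i.$$

A *state* is a sequence of digits $a_0\in\{0,1\}$ and $a_1,a_2,\ldots\in\{0,\dots,4\}$, finitely many nonzero, in which a 4 is followed only by zeros. It is represented by the point
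$$q_0=a_0,\qquad q_i=\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ m)}a_j2^{-j},\qquad z=0.$$
Thus register 0 holds $a_0$, and register $i$ holds $a_i,a_{i+m},\dots$. At a state, (5) gives $G=\sum_j a_j4^{-j}$ and $\nabla G_i=0$ for all $i$.

A register also tolerates some motion of $z$. If its last nonzero digit is $a_j$, its value stays constant and its gradient stays zero for $0\le z\le2^{1-j}$, because it remains on a scaled segment $\{a_j\}\times[0,2]$. If all its digits are zero, this holds for all $z$. In either case we say that the register *rests*.

**Proposition 4.** *Consider a state with $a_0=0$ and $a_{j+1}=4$, where $j\ge0$. It is joined to the state with $a_j$ raised by one and $a_{j+1}$ reset to zero by a path of five segments. On each segment, $\nabla G=0$, every $G_i$ is affine, and $(2^iq_i,2^iz)\in T$ for $i\ge1$.*

*Proof.* First raise $z$ from $0$ to $2^{-j}$. All registers rest.

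Next, for $s\in[0,3]$, move the register holding $a_j$ along its copy of $\gamma_{a_j}(s)$, which has scale $2^{-j}$. At the same time, move the register holding $a_{j+1}$ along its copy of $\gamma_4(s)$, which has scale $2^{-j-1}$. These are different registers. They prescribe the same $z$, since the second coordinate of $\gamma_4(s)$ is twice that of $\gamma_{a_j}(s)$. All other registers rest, because $z\le2^{1-j}$.

By (4) and (5), the two moving registers have zero derivative in their $q$-coordinates. Their $z$-derivatives sum to
$$2^{-j}\omega(s)-2\cdot2^{-j-1}\omega(s)=0.$$
Their values are affine on each of the three edges.

Finally, lower $z$ from $2^{1-j}$ to $0$. Again all registers rest. □

We call this path a *carry*. The *count of depth $J$* starts from the zero state and repeats the following $4^J$ times: increase $a_J$ by one, then carry until no digit equals 4. It ends with $a_0=1$ and all other digits zero. Each increase of $a_J$ is called an *increment*. It changes one coordinate by $2^{-J}$ and raises $G$ by $4^{-J}$.

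### 4.4. The Cost Function

Let $Y=\{y\in\mathbb R^m:\sum_i y_i=0\}$. Our variables are $\xi=(q,z,y)$ with $y\in Y$, and one more scalar $\tau$. Then $u=(\xi,\tau)$ has dimension $N=2m+2$. Put
$$H_i(\xi)=G_0+mG_i+y_i,\qquad i=1,\dots,m.$$
The average of the $H_i$ is $G$. We call $\xi$ *balanced* if all $H_i$ are equal, that is, if
$$y_i=\sum_{j=1}^mG_j-mG_i\quad\text{for all }i.$$

Let $e(\tau)$ be a smooth curve in $\xi$-space that vanishes for $\tau\le0$. It will be chosen in Section 5. Consider
$$\max_i H_i(\xi)+|\tau|+e(\tau)\cdot\xi. \tag{6}$$
Replace $\Psi$ in (6) by the members of the family in Proposition 3(b), and $|\tau|$ by $\pm\tau$. Each $H_i$ involves only one copy of $\Psi$, so the result is an $(\ell,k)$-family on $\mathbb R^N$. Let $h$ be its envelope.

Every point at which we evaluate $h$ or $D$ below has $(2^iq_i,2^iz)\in T$ for all $i\ge1$. At such a point, $h$ equals (6). A differentiable function touching $\Psi$ from below has the same gradient as $\Psi$ there. Therefore, if also $e'(\tau)=0$,
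$$D(u)=\operatorname{conv}\{(\nabla H_i(\xi)+e(\tau),\,s):\ H_i(\xi)\text{ is maximal},\ s=\pm1,\ s\tau=|\tau|\}. \tag{7}$$

## 5. Behavior of the Algorithm on the Example

### 5.1. Elementary Moves

Call $\xi$ *stationary* if it is balanced and $\nabla G=0$. Formula (7) provides two kinds of steps (2).

*Switch.* If $\xi$ is stationary and $\tau<0$, then $p(u)=(0,-1)$. A step leaves $\xi$ unchanged and can move $\tau$ to any positive value.

*Push.* Suppose that $\xi$ is balanced, $\tau>0$, and $e$ equals a constant vector $c$ near $\tau$. If $\nabla G+c$ is orthogonal to all differences $\nabla H_i-\nabla H_j$, then
$$p(u)=(\nabla G+c,\,1).$$
Indeed, this vector is the average of the generators in (7), and it is orthogonal to their differences.

Fix a small $r>0$. A *control* consists of a vector $c$ and a point $\tau^*\in(r/2,r)$ near which $e=c$. To *apply* it from $\tau\in[-3r,0)$, take one step with $\alpha=\tau^*-\tau$ and then one with $\alpha=2r$. Both multipliers are at most $4r$, and afterwards $\tau\in(-3r/2,-r)$. We use controls in three ways.

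**Following a segment.** Suppose the segment from $\xi$ to $\xi+b$ consists of stationary points. The $H_i$ coincide along it, so $b$ is orthogonal to the differences of their gradients. For any positive integer $M$, applying $c=-b/(2rM)$ exactly $M$ times moves $\xi$ to $\xi+b$. This covers all carries. Indeed, each $G_i$ is affine on each segment of a carry, so the balanced points above that segment form a straight segment.

**Making an increment.** Let $\xi$ be a balanced state, and let register $i$ hold $a_J$. Assume $m4^{-J}<r$. All $\nabla G_j$ vanish, so the vectors $\nabla H_j$ lie in $Y$. Apply the control $c$ whose only nonzero coordinate is $-2^{-J}/(2r)$, in position $q_i$. This performs the increment and leaves $y$ unchanged.

Now $H_i$ exceeds every other $H_j$ by $m4^{-J}$. Hence $p(u)=(\nabla H_i,-1)$, where $\nabla H_i$ is the projection of the $i$-th unit vector of $\mathbb R^m$ onto $Y$. One more step with $\alpha=m4^{-J}$ lowers each $y_i-y_j$, $j\ne i$, by $\alpha$. It restores balance exactly and keeps $\tau<0$.

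**Sliding down.** At the end of a count, $q_0=1$ and all other coordinates of $\xi$ are zero. On the segment from this point to the origin, $\xi$ is balanced and the differences $\nabla H_i-\nabla H_j$ lie in $Y$. The only nonzero coordinate of $\nabla G$ is $\omega'(q_0)\ge0$. For $\tau<0$, the argument used for a push gives $p(u)=(\nabla G,-1)$.

Apply repeatedly a control whose only nonzero coordinate is $c_0\in(0,1]$, in position $q_0$. Each application changes only $q_0$ and $\tau$. It lowers $q_0$ by at least $2rc_0$ and at most $6r(1+\max|\omega'|)$. If the latter is below $1/2$, then $q_0$ reaches $(0,2/3]$ after finitely many applications. The remaining segment to the origin is stationary, and we follow it as above.

### 5.2. Proof of Theorem 1

Take $m=\lfloor(n-4)/4\rfloor\ge5$ and $\ell=n-2m-3$. Then $N+\ell+1=n$, and (3) holds because
$$\frac{m(\ell-1)}2=\frac{(n-4)^2}{16}-\Big(m-\frac{n-4}4\Big)^2>k.$$

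*The run.* We proceed in rounds $\kappa=1,2,\dots$, using
$$r_\kappa=\frac{2^{-\kappa}}{10(1+\max|\omega'|)}.$$
Start at $\xi=0$, $\tau=-r_1$. Round $\kappa$ performs a count of depth $J_\kappa$ and then slides back to $\xi=0$. It ends with $\tau\in[-3r_{\kappa+1},0)$, as the next round requires.

*The curve $e$.* On $(r_\kappa/2,r_\kappa)$, let $e$ be a finite sum of control vectors times smooth bumps. The bumps have disjoint compact supports, and each equals 1 near its point $\tau^*$. Choose them in the following order.

1. Fix one bump for the increments and one for the slide, leaving part of the interval free.
2. Choose $J_\kappa$ so large that $m4^{-J_\kappa}<r_\kappa$ and the increment term has $C^\kappa$ norm at most $2^{-\kappa}$. This is possible because all increments of the round use the same control, of size $2^{-J_\kappa}/(2r_\kappa)$. Choose $c_0$ so small that the slide term obeys the same bound.
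3. The round now has a known finite number of segments to follow. Give each a bump in the free part of the interval. Then take its number $M$ so large that its term obeys the same bound.

Set $e=0$ elsewhere. The sum over all rounds converges with all derivatives. Hence $e$ is $C^\infty$, and $e(0)=e'(0)=0$.

The iterates and all balanced carries lie in a fixed closed ball $B$. Let $f$ and $R$ be given by Proposition 1.

*Part (b).* Every $p(u)$ used has last coordinate $\pm1$, so Algorithm 1 never stops if $\epsilon\le1/R$. These vectors are bounded, and $\alpha\le4r_\kappa$ in round $\kappa$. Hence $t^\nu\to0$. Each round travels distance at least 1, so $\sum_\nu t^\nu=\infty$.

Along the run, $h-G\to0$. The value $G$ stays in $[0,1]$ and attains both endpoints in every round. This gives the stated lower and upper limits.

Choose $\bar q\in(0,1)$ with $\omega'(\bar q)>0$. The slides use steps tending to zero, so the point with $q_0=\bar q$ and all other coordinates zero is a limit point. By (7), every element of $D$ at this point has $q_0$-coordinate $\omega'(\bar q)$. It is therefore not a robust local minimum.

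*Part (a).* Let $S$ be the union of the balanced carries in the counts of all depths, with $\tau=0$. Averaging over $i$ and $s$ in (7) shows that $0\in D(u)$ on $S$. Thus $\overline S\times\{0\}$ is a compact set of robust local minima. The values of $h$ on $S$ are dense in $[0,1]$, so $g$ takes every value in $[0,1]$ on this set.

A carry in the count of depth $J$ also occurs in every deeper count. At depth $J'$, consecutive carries are separated by at most four increments, hence by distance $O(2^{-J'})$. Any two points of $S$ are therefore joined by chains in $S$ with arbitrarily small gaps. It follows that the compact set $\overline S$ is connected. □

### 5.3. A Consequence for General Smooth Families

Apart from the choice of $m$ and $\ell$, the proof used only (3). The first step of Appendix A transfers the family to a sphere, which gives the following.

**Corollary 1.** *Let $N\ge12$ be even, and let $k,\ell$ be integers with $2\le k<(N-2)(\ell-1)/4$. There is a $C^k$ function $\phi$ on $\mathbb R^N\times S^\ell$ such that every number in $[0,1]$ is a Clarke critical value of $\max_\theta\phi(\cdot,\theta)$.*

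Thus the condition $k\ge N+\ell(N+1)$ of Barbet et al. is optimal within a factor $4+o(1)$ as $N,\ell\to\infty$.

## 6. Conclusions

Under the step rule (1), smoothness can replace convexity in the convergence theory of robust local search, with robust local minima in place of the global minimum. The number of derivatives required is $\Theta(n^2)$. The same order is necessary and sufficient for the worst case costs of robust local minima to have measure zero, whereas $n$ derivatives suffice for the nominal problem. We have not determined the leading constant, for which our bounds are $1/16$ and $1$.

Theorem 1(a) does not depend on any algorithm. Theorem 1(b) uses the full freedom of rule (1), since its step sizes are tailored to the example. If one also requires $\sum_\nu(t^\nu)^2<\infty$, Appendix C shows that two derivatives suffice for the conclusion of Theorem 2(b). Square summability can therefore be dropped at no cost for convex problems, but dropping it raises the requirement from two to order $n^2$ derivatives for nonconvex ones.

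## Appendix A: Proof of Proposition 1

*Transfer to the sphere.* For each $\phi_i$, choose an open set $O_i\subset S^\ell$ with smooth coordinates $\vartheta$ ranging over $\mathbb R^\ell$, so that all the sets $\pm O_i$ are disjoint. Fix $c<\min_Bh$ and a compactly supported smooth $\chi:\mathbb R^\ell\to[0,1]$ that equals 1 on $[0,\pi/2]^\ell$. On $O_i$, put
$$\phi=\chi(\vartheta)\,\phi_i(u,\sin^2\vartheta_1,\dots,\sin^2\vartheta_\ell)+(1-\chi(\vartheta))\,c.$$
Extend $\phi$ evenly to $-O_i$, and by $c$ elsewhere. Multiply by a compactly supported cutoff in $u$ that equals 1 near $B$.

The result is $C^k$ on $\mathbb R^N\times S^\ell$ and even in $\theta$. For $u\in B$, it has the same maximum and the same gradients at maximizers as the original family. Let $K>0$ bound $|\phi|$, $\|\nabla_u\phi\|$ and $\|\nabla_u^2\phi\|$, and put $R=8K$.

*The cost.* For $w\in\mathbb R^N$, $0<\rho<2$ and $\theta\in S^\ell$, define
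$$\psi(w,\rho,\theta)=\min_{u\in\mathbb R^N}\Big\{\phi(u,\theta)+R\sqrt{\|w-u\|^2+\rho^2}\Big\}-R.$$
The minimum exists because $\phi$ is bounded. Every stationary point of the expression in braces satisfies $\|w-u\|<\rho$, since $\|\nabla_u\phi\|\le R/8$. On that ball, the Hessian of the square root is at least $I/(2^{3/2}\rho)\succeq I/6$. The whole expression thus has Hessian at least $KI/3$ there.

Hence the stationary point is unique and is the minimizer. It is a $C^{k-1}$ function of $(w,\rho,\theta)$ by the implicit function theorem. The first derivatives of $\psi$ are partial derivatives of the expression evaluated at this minimizer, so they are $C^{k-1}$. Therefore $\psi$ is $C^k$.

Choose a smooth $\chi_0$ with values in $[0,1]$, compactly supported in $(0,2)$ and equal to 1 on $[\frac12,\frac32]$. Set
$$f(w,\rho\theta)=\chi_0(\rho)\,\psi(w,\rho,\theta)-(1-\chi_0(\rho))(K+1).$$
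This is a bounded $C^k$ function on $\mathbb R^N\times\mathbb R^{\ell+1}$.

*The worst errors.* Let $u\in B$, and let $(w,\rho\theta)$ lie in the unit ball around $(u,0)$. We have $-(K+1)<h(u)$, and for $\rho>0$,
$$\psi(w,\rho,\theta)\le\phi(u,\theta)+R\Big(\sqrt{\|w-u\|^2+\rho^2}-1\Big)\le h(u).$$
Equality holds throughout exactly when $\theta$ maximizes $\phi(u,\cdot)$, the point is on the boundary of the ball, and $u$ is the stationary point. The last condition then reads $w-u=\nabla_u\phi(u,\theta)/R$. Such points have $\chi_0(\rho)=1$.

This proves (a), and shows that the worst errors are exactly
$$\Delta=\Big(a/R,\ \sqrt{1-\|a\|^2/R^2}\;\theta\Big),\qquad a=\nabla_u\phi(u,\theta),\quad\theta\text{ a maximizer}.$$
Since $\phi$ is even, this set is invariant under a sign change of the second block. Its convex hull projects onto $D(u)/R$ and contains $(D(u)/R)\times\{0\}$, which proves (c).

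At a worst error, $\partial_\rho f=R\rho$ and $\nabla f$ is parallel to $\Delta$. Thus $\nabla f=R\Delta$, and (b) follows from (c). □

## Appendix B: Proof of Proposition 3

(a) Since $5\mu<1/4$, we have $A_aQ\subset R_a\subset Q$ for $a=0,\dots,3$. Hence two boxes $A_wQ$ are nested if one word extends the other, and disjoint otherwise.

On $A_wQ$, the terms of $\Psi$ belonging to proper prefixes of $w$ are constant, with sum $v_w$. So at each point at most one term has a nonzero Hessian. All partial sums therefore have Hessian bounded by $L=\sup\|\nabla^2\Phi\|$. The terms of length $t$ have disjoint supports and $C^1$ norm $O(\mu^t)$. The series thus converges in $C^1$, and $\nabla\Psi$ is $L$-Lipschitz.

Every term vanishes with its gradient outside the interior of its box. The line $q=0$ misses the interior of $Q$, and $\Sigma$ misses the interiors of the boxes $A_aQ$. This gives the remaining claims.

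(b) For $X,\zeta\in\mathbb R^2$, put
$$P_w(X,\zeta)=v_w+r_w^2\Phi(\zeta)+r_w\nabla\Phi(\zeta)\cdot(X-A_w\zeta)-L\|X-A_w\zeta\|^2.$$
By (a), for $\zeta\in\Sigma$ we have $P_w(\cdot,\zeta)\le\Psi$, with equality at $A_w\zeta$.

The function $P_w$ is a polynomial in $(q_w,v_w,r_w)$ whose coefficients are fixed smooth functions of $(X,\zeta)$. All $P_w$ therefore lie in one finite-dimensional space $E$ of smooth functions. In any fixed norm on $E$,
$$\|P_{w'}-P_w\|\le C\mu^{|w|}\quad\text{whenever }w'\text{ extends }w. \tag{8}$$

We construct a $C^k$ map $\beta:\mathbb R^{\ell-1}\to E$ that takes every value $P_w$ on the unit cube and stays in the closed convex hull of these values. By (3), there is a positive integer $b$ with
$$\lambda:=6^k\,2^{-b(m(\ell-1)-2k)}<1.$$
Put $\Lambda=b(\ell-1)$ and $M=2\cdot4^b$, so that $\mu^\Lambda(3M)^k=\lambda$.

Assign the unit cube to the empty word. Suppose that a word $w$ of length $t\Lambda$ has a cube of side $(3M)^{-t}$. Divide this cube into $M^{\ell-1}$ equal cells. The word has fewer than $2\cdot4^\Lambda\le M^{\ell-1}$ extensions $w'$ by between 1 and $\Lambda$ letters. Give each its own cell, and assign to it the concentric cube with one third of the cell's side. Let $\chi_{w'}$ be a scaled copy of a fixed smooth bump with values in $[0,1]$, equal to 1 on that cube and supported in the interior of the cell. Define
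$$\beta=P_\varnothing+\sum_{t\ge0}\ \sum_{|w|=t\Lambda}\ \sum_{w'}(P_{w'}-P_w)\,\chi_{w'}.$$

For fixed $t$, the supports are disjoint. By (8), that part of the sum has $C^k$ norm $O(\mu^{t\Lambda}(3M)^{tk})=O(\lambda^t)$. Hence $\beta$ is $C^k$.

At every point, each partial sum is a convex combination of two of the $P_w$. At a corner of the cube of $w$, all later bumps vanish and $\beta=P_w$. So $\beta$ has the required properties.

For each edge of $\Sigma$, with affine parametrization $\zeta(\cdot)$ on $[0,1]$, take the function
$$\phi(X,\theta)=\beta(\theta_1,\dots,\theta_{\ell-1})\big(X,\zeta(\theta_\ell)\big).$$
Add to this list the function $-Lq^2$, where $X=(q,z)$. By (a), it lies below $\Psi$ and touches it on $q=0$. All members of the resulting family lie below $\Psi$, and at each point of $T$ one of them attains $\Psi$. □

## Appendix C: Proof of Theorem 2

(a) We use the theorem of Morse (1939): the critical values of a real $C^k$ function on a $C^k$ manifold of dimension at most $k$ have measure zero.

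Let $x$ be a robust local minimum. If $\nabla f(x+\Delta)=0$ for some worst error $\Delta$, then $g(x)$ is a critical value of $f$. These values form a null set because $k\ge n$.

Otherwise all worst errors have norm $\Gamma$. By Carathéodory's theorem, there are worst errors $\Delta_1,\dots,\Delta_s$, with $s\le n+1$, whose gradients $a_i=\nabla f(x+\Delta_i)$ are affinely independent and satisfy $\sum_i\lambda_ia_i=0$ for positive weights of sum 1.

If $s=n+1$, the origin is interior to $\partial g(x)$. Then $x$ is a strict local minimizer of $g$, and there are only countably many of these.

If $s\le n$, consider the functions $F_i=f(x+\Delta_i)$ on $\mathbb R^n\times(\Gamma S^{n-1})^s$. On the open set where the $a_i$ are affinely independent, the equations $F_1=\dots=F_s$ define a $C^k$ manifold of dimension
$$n+s(n-1)-(s-1)\le n^2-n+1.$$
At our configuration, the derivatives along the spheres vanish, so $\sum_i\lambda_i\,dF_i=0$. Thus $g(x)$ is a critical value of the common restriction of the $F_i$ to this manifold. Morse's theorem, applied for each $s$, proves (a).

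(b) Let $X$ be a compact set containing the iterates. After cutting off $f$ far from $X$, we may assume that $f$ is bounded and $\|\nabla f\|,\|\nabla^2f\|\le K$. Then $g+\frac K2\|\cdot\|^2$ is convex, and
$$g(x')\ge g(x)+p\cdot(x'-x)-\tfrac K2\|x'-x\|^2\quad\text{for }p\in\partial g(x).$$
Define
$$W(x)=\min_{x'}\{g(x')+K\|x'-x\|^2\}.$$
The minimizer $\hat x$ is unique and continuous in $x$, and $W$ is continuous. Put $r(x)=\|x-\hat x\|$. Then $r(x)=0$ exactly at robust local minima, and $W=g$ there.

Since $g(\hat x)+Kr(x)^2\le g(x)$, every $p\in\partial g(x)$ satisfies $p\cdot(\hat x-x)\le-\frac K2r(x)^2$. If $r(x)>0$, the gradient at each worst error is a positive multiple of that error. The direction $d$ of Algorithm 1 then equals $-p/\|p\|$ for some $p\in\partial g(x)$, so
$$d\cdot(x-\hat x)\le-\tfrac12r(x)^2.$$
This also holds when $r(x)=0$. Using $\hat x$ as a trial point in $W(x+td)$ gives
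$$W(x^{\nu+1})\le W(x^\nu)-Kt^\nu\big(r(x^\nu)^2-t^\nu\big). \tag{9}$$

Suppose that $W(x^\nu)$ does not converge. By (a), some $c$ strictly between its lower and upper limits is not the value of a robust local minimum. By compactness, there is $\delta>0$ with $r^2\ge\delta$ on $X\cap\{|W-c|\le\delta\}$. For large $\nu$, both $t^\nu$ and $|W(x^{\nu+1})-W(x^\nu)|$ are below $\delta$. By (9), $W(x^\nu)\le c$ then implies $W(x^{\nu+1})\le c$, a contradiction. Hence $W(x^\nu)$ converges.

This is the only use of (a). If $\sum_\nu(t^\nu)^2<\infty$, convergence of $W(x^\nu)$ follows directly from (9) for every $f\in C^2$.

Now suppose that a limit point $\bar x$ has $r(\bar x)>0$. Choose $b,\delta>0$ with $r^2\ge2\delta$ within distance $2b$ of $\bar x$. For large $\nu$, every step from this ball lowers $W$ by at least $K\delta t^\nu$. Because $\sum_\nu t^\nu=\infty$, the run cannot remain in the ball. Each late visit within distance $b$ of $\bar x$ is therefore followed by a decrease of $W$ of at least $K\delta b$. This contradicts convergence.

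Thus all limit points are robust local minima. Since $g=W$ at these points, $g(x^\nu)$ converges. □
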